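\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Optimal convergence radius of the Gauss-Newton method for constant rank
systems of equations under a majorant condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gon\c calves found the optimal convergence radius of the Gauss-Newton method,
under a majorant condition, at a zero where the derivative is injective. We
remove injectivity. The derivative need only have constant rank, the zeros may
form a manifold, and errors are measured by the distance to this manifold. The
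optimal radius turns out to be unchanged if the majorant function has convex
(or merely star-shaped) derivative, and for every majorant function if the rank
is one. In the first case, surjective-underdetermined systems also keep the
sharp majorizing sequence of the injective theory. For the remaining majorant
functions we obtain superlinear convergence within an explicit, smaller radius.
In particular, the radii $2/(3K)$ and $(5-\sqrt{17})/(4\gamma)$ of Newton's
method are valid for underdetermined systems.
\end{abstract}

\noindent{\bf Keywords:} Constant rank systems of equations; Nonisolated
solutions; Gauss-Newton method; Majorant condition; Optimal convergence radius.

\section{Introduction}
Let $\X$ and $\Y$ be Hilbert spaces and let $F:\Omega\to\Y$ be continuously
differentiable on an open set $\Omega\subseteq\X$. We study the solution of
$$F(x)=0$$
by the Gauss-Newton method
$$x_{k+1}=x_k-F'(x_k)^\dagger F(x_k),\qquad k=0,1,\ldots,$$
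where $\dagger$ denotes the Moore-Penrose inverse.

Near a zero $x_*$ with injective derivative the theory is sharp. For Newton's
method with normalized Lipschitz constant $K$, the optimal radius is $2/(3K)$,
see \cite{TW}. Ferreira \cite{F11} found the optimal radius $\rho$ for a
general majorant function $f$. Gon\c calves \cite[Theorem~2]{G13} proved that
$\rho$ is also the optimal radius for injective-overdetermined systems, without
the convexity of $f'$ required in \cite{FGO}. Later work treats inexact steps
\cite{G16} and enlarges the ball by means of center conditions and restricted
domains \cite{AAM,AG}.

If the derivative has constant rank but is not injective, the zeros are not
isolated. The method was proposed for such systems by Ben-Israel \cite{BI}.
Convergence theorems are due to Dedieu and Kim \cite{DK} for analytic systems,
and to Xu and Li \cite{XL}, Li, Hu and Wang \cite{LHW}, and Gon\c calves and
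Oliveira \cite{GO} under generalized Lipschitz or majorant conditions. See
\cite{Zeng,Pinta} for truncated and nonsmooth variants. Closest to our
formulation is the theorem of Shub and Smale \cite{SS} on analytic systems with
surjective derivative, which gives convergence from a tube of radius $C/\gamma$
around the zero set. The explicit value of $C$ known to us is about $0.06$
\cite{Ded,BP}, against $(5-\sqrt{17})/4=0.219\ldots$ for square systems. We
know of no earlier optimal radius for nonisolated zeros.

We extend the theorem of \cite{G13} to constant rank systems, replacing the
ball around $x_*$ by a tube around a set $Z$ of zeros. The main point is that,
if $(f'(t)+1)/t$ is nondecreasing, nothing is lost in the radius: the method
converges from the whole tube of radius $\rho$, whatever the rank and the
dimensions. In the Lipschitz case, the distances $d_k$ from $x_k$ to $Z$ satisfy
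$$
d_{k+1}\le\frac{Kd_k^2}{2(1-Kd_k)}\quad\text{(surjective derivative)},\qquad
d_{k+1}\le\frac32Kd_k^2\quad\text{(constant rank)}
$$
as soon as $d_0<2/(3K)$. The radius and the first estimate cannot be improved.

The argument for injective systems does not give this. Without injectivity, the
error after one step has an additional component in the kernel of $F'(x_k)$,
and the radius $\rho$ leaves no room for an additional term. We show that this
component is compensated by two effects. It is nearly tangent to $Z$, and it
can only be large when the usual component falls short of its worst case.

Section~\ref{s:not} fixes the notation. The main theorem is stated in
Section~\ref{s:main}, the estimates behind it are proved in
Section~\ref{s:pre}, and its proof is completed in Section~\ref{s:seq}.
Section~\ref{s:spec} contains special cases, including a sharp form of the
center-condition refinement for injective systems. Section~\ref{s:fin} says
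what remains open.

\subsection{Notation and auxiliary results}\label{s:not}
All spaces are real. A complex Hilbert space is covered by taking the real part
of its inner product, which changes neither norms nor Moore-Penrose inverses.
We write $B(z,t)$ for the open ball and, for a nonempty closed set
$Z\subseteq\X$,
$$d(x):=\inf_{z\in Z}\|x-z\|,\qquad B(Z,t):=\{x\in\X: d(x)<t\}.$$
Three known results will be used.
\begin{itemize}
\item The points having a nearest point in $Z$ are dense in $\X$ \cite{St}.
\item If $\Phi:Z\to[0,\infty)$ is continuous, $z\in Z$ and $\epsilon>0$, there
is $\bar z\in Z$ with $\Phi(\bar z)\le\Phi(z)$ and
$\Phi(z')\ge\Phi(\bar z)-\epsilon\|z'-\bar z\|$ for all $z'\in Z$ \cite{Ek}.
\item Bounded operators $A$ and $J=A+D$ with closed images satisfy the
algebraic identity \cite{We}
\begin{equation}\label{wedin}
J^\dagger-A^\dagger=-J^\dagger DA^\dagger
+J^\dagger J^{\dagger*}D^*(I-AA^\dagger)
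+(I-J^\dagger J)D^*A^{\dagger*}A^\dagger .
\end{equation}
\end{itemize}

The following perturbation facts are standard.

\begin{lemma}\label{l:pert}
Let $A,J:\X\to\Y$ be bounded linear operators such that $A$ has closed image,
$\|A^\dagger\|=1$ and $\|J-A\|\le\omega<1$. Let $\Pi=A^\dagger A$ be the
orthogonal projection onto $N=(\ker A)^\perp$.
\begin{itemize}
\item[i)] $\|\Pi n\|\le\omega\|n\|$ for $n\in\ker J$, and
$\|Jv\|\ge\|A^\dagger Jv\|\ge(1-\omega)\|v\|$ for $v\in N$.
\item[ii)] $J(N)=J(\X)$ if $A$ is injective, if $A$ is surjective, or if
$\operatorname{rank}J\le\operatorname{rank}A<\infty$.
\item[iii)] If $J(N)=J(\X)$, then $J$ has closed image,
$\|J^\dagger\|\le1/(1-\omega)$ and $\Y=A(\X)+\ker J^*$.
\end{itemize}
\end{lemma}
\begin{proof}
Item i) follows from $\Pi n=A^\dagger(A-J)n$ and
$A^\dagger Jv=v+A^\dagger(J-A)v$. The last formula also shows that
$T=A^\dagger J|_N$ is an isomorphism of $N$. In the three cases of ii) we have,
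respectively, $N=\X$; $J(N)=\Y$, because $A^\dagger:\Y\to N$ is bijective; and
$\dim J(N)=\operatorname{rank}A$. The first two claims of iii) follow from i).
For the third, put $U=T^{-1}A^\dagger$. Then $UJv=v$ on $N$, so $JUJ=J$. Hence
$w-U^*J^*w\in\ker J^*$ for every $w\in\Y$, while
$U^*J^*w\in A^{\dagger*}(\X)=A(\X)$.
\end{proof}

\section{Local analysis for the Gauss-Newton method}\label{s:main}
We state the theorem first. Its proof deals in turn with the scalar sequence,
with a single Gauss-Newton step, with optimality and uniqueness, and with the
convergence of the iterates.

\begin{theorem}\label{t:main}
Let $\X,\Y$ be Hilbert spaces, $\Omega\subseteq\X$ open and $F:\Omega\to\Y$
continuously differentiable. Let $Z$ be a nonempty closed subset of $\X$ which
is a union of connected components of $F^{-1}(0)$, and let $F'(z)$ be nonzero
with closed image for each $z\in Z$. Let $R>0$ and assume that
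$\kappa:=\sup\{t\in[0,R):B(Z,t)\subset\Omega\}$ is positive. Suppose that a
continuously differentiable $f:[0,R)\to\R$ satisfies
\begin{equation}\label{maj}
\|F'(z)^\dagger\|\,\|F'(x)-F'(z+\tau(x-z))\|\le f'(\|x-z\|)-f'(\tau\|x-z\|)
\end{equation}
for all $z\in Z$, $x\in B(z,\kappa)$, $\tau\in[0,1]$, and
\begin{itemize}
\item[{\bf h1)}] $f(0)=0$ and $f'(0)=-1$;
\item[{\bf h2)}] $f'$ is strictly increasing.
\end{itemize}
Put $\omega(t):=f'(t)+1$, $\nu:=\sup\{t\in[0,R):f'(t)<0\}$,
$\psi(t):=f(t)/f'(t)-t$ for $t\in[0,\nu)$, and
$$
\rho:=\sup\{\delta\in(0,\nu):\psi(t)<t\text{ on }(0,\delta)\},\qquad
\sigma:=\sup\{t\in(0,\kappa):f(t)<0\}.
$$
Assume the constant rank condition
\begin{equation}\label{rank}
F'(x)\big((\ker F'(z))^\perp\big)=F'(x)(\X),\qquad
z\in Z,\quad \|x-z\|<\min\{\kappa,\rho\}.
\end{equation}
Consider the optional hypothesis
\begin{itemize}
\item[{\bf h3)}] $\omega(t)/t$ is nondecreasing on $(0,\rho)$,
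\end{itemize}
and define $\varphi:[0,\rho)\to[0,\infty)$ by any of the following cases that
applies:
\begin{itemize}
\item[(a)] $\varphi=\psi$, if every $F'(z)$ is injective, or if every $F'(z)$
is surjective and {\bf h3} holds;
\item[(b)] $\varphi(t)^2=\max\{\psi(t)^2,\ t^2\omega(t)(15\omega(t)-1)/6\}$,
if {\bf h3} holds;
\item[(c)] $\varphi(t)^2=(1-\omega(t)^2)\psi(t)^2+t^2\omega(t)^2$, if every
$F'(z)$ has rank one;
\item[(d)] $\varphi(t)^2=\psi(t)^2+t^2\omega(t)^2$, with no further assumption.
\end{itemize}
Let $\rho_\varphi:=\sup\{\delta\in(0,\rho):\varphi(t)<t\text{ on }(0,\delta)\}$
and $r:=\min\{\kappa,\rho_\varphi\}$. Then $r>0$, and
$$r=\min\{\kappa,\rho\}\qquad\text{in cases (a), (b) and (c).}$$
For $x_0\in B(Z,r)\setminus Z$ and $t_0=d(x_0)$, the sequences
$$x_{k+1}=x_k-F'(x_k)^\dagger F(x_k),\qquad t_{k+1}=\varphi(t_k)$$
are well defined, $\{t_k\}$ decreases strictly to $0$ with $t_{k+1}/t_k\to0$,
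and $\{x_k\}$ stays in $B(Z,r)$ and converges to a point $x_*\in Z$. For all $k$,
\begin{equation}\label{est}
d(x_{k+1})\le\varphi(d(x_k)),\qquad d(x_k)\le t_k,\qquad
\|x_k-x_*\|\le t_k+2\sum_{j>k}t_j .
\end{equation}
Unless $x_k=x_*$ for some $k$, we have
\begin{equation}\label{super}
\lim_{k\to\infty}\frac{\|x_k-x_*\|}{d(x_k)}=1,\qquad
\lim_{k\to\infty}\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}=0,
\end{equation}
and the convergence is Q-quadratic under {\bf h3}. Every zero of $F$ in
$B(Z,\sigma)$ belongs to $Z$. If $\rho<\kappa$, then $r=\rho$ is the best
possible radius in cases (a), (b) and (c).

If, in addition, for some $0\le p\le1$,
\begin{itemize}
\item[{\bf h4)}] $\varphi(t)/t^{p+1}$ is strictly increasing on $(0,r)$,
\end{itemize}
then $\{t_{k+1}/t_k^{p+1}\}$ is strictly decreasing and
\begin{equation}\label{order}
d(x_{k+1})\le\frac{t_{k+1}}{t_k^{p+1}}\,d(x_k)^{p+1},\qquad
d(x_k)\le t_0\,(t_1/t_0)^{\sum_{0\le j<k}(p+1)^j}.
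\end{equation}
\end{theorem}

\begin{remark}
By Lemma~\ref{l:pert}, condition \eqref{rank} is automatic where $F'(z)$ is
injective or surjective, and in finite dimension it says that
$\operatorname{rank}F'(x)=\operatorname{rank}F'(z)$. A zero $x_*$ whose
derivative is injective with closed image is isolated, so $Z=\{x_*\}$ is
admissible. Case (a) then gives every assertion of \cite[Theorem~2]{G13}, where
our {\bf h4} is called {\bf h3}.
\end{remark}

\begin{remark}
Hypothesis {\bf h3} holds whenever $f'$ is convex. It is weaker than convexity,
as $\omega(t)=t(2-\exp(-10t))$ shows.
\end{remark}

\begin{remark}\label{r:aff}
If every $F'(z)$ is surjective, the theorem remains true with the left side of
\eqref{maj} replaced by the smaller quantity
$\|F'(z)^\dagger[F'(x)-F'(z+\tau(x-z))]\|$. This is justified at the start of
Section~\ref{s:rel}.
\end{remark}

In the rest of Section~\ref{s:main} the hypotheses of Theorem~\ref{t:main} are
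in force, except that {\bf h3} and {\bf h4} are used only where indicated. We
write $\bar r=\min\{\kappa,\rho\}$.

\subsection{Preliminary results}\label{s:pre}

\subsubsection{The scalar sequence}
By {\bf h1},
\begin{equation}\label{edef}
e(t):=tf'(t)-f(t)=\int_0^t[\omega(t)-\omega(s)]\,ds,\qquad
\psi(t)=\frac{e(t)}{1-\omega(t)}.
\end{equation}

\begin{proposition}\label{p:scal}
The constants $\nu,\rho,\rho_\varphi,\sigma$ are positive. The functions
$\psi\le\varphi$ are continuous and nondecreasing on $[0,\rho)$ and positive on
$(0,\rho)$, and $\varphi(t)=O(t\omega(t))$ as $t\to0$. Under {\bf h3},
\begin{equation}\label{twothirds}
e(t)\ge t\omega(t)/2,\qquad \omega(t)<2/3,\qquad 0<t<\rho .
\end{equation}
In cases (a), (b) and (c), $\rho_\varphi=\rho$.
\end{proposition}
\begin{proof}
Since $\omega$ is continuous and strictly increasing with $\omega(0)=0$, we
have $\nu,\sigma>0$. By \eqref{edef}, $\psi$ is continuous and increasing, and
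$0<\psi(t)\le t\omega(t)/(1-\omega(t))$ on $(0,\nu)$. Hence $\rho>0$, and
$\psi(t)<t$ on $(0,\rho)$. In every case
$\psi(t)\le\varphi(t)\le\psi(t)+2t\omega(t)$, so
$\varphi(t)=O(t\omega(t))$ and $\rho_\varphi>0$. Monotonicity of $\varphi$ is
clear except in case (c). There, for $s<t<\rho$,
$$\varphi(s)^2\le(1-\omega(s)^2)\psi(t)^2+t^2\omega(s)^2\le\varphi(t)^2<t^2,$$
because $\psi(t)<t$. This also gives $\rho_\varphi=\rho$ in case (c).

Under {\bf h3} we have $\omega(s)\le s\omega(t)/t$ for $s\le t$, so
$e(t)\ge t\omega(t)/2$. Together with $e(t)<t(1-\omega(t))$ this yields
$\omega(t)<2/3$. Thus $\omega(t)(15\omega(t)-1)/6<1$, and $\rho_\varphi=\rho$
in case (b). In case (a) this holds by definition.
\end{proof}

\begin{corollary}\label{c:scal}
The sequence $\{t_k\}$ lies in $(0,r)$, decreases strictly to $0$, and
satisfies $t_{k+1}/t_k\to0$. Under {\bf h4}, $\{t_{k+1}/t_k^{p+1}\}$ is
strictly decreasing.
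\end{corollary}
\begin{proof}
As $0<\varphi(t)<t$ on $(0,r)$, the sequence decreases strictly to a fixed point
of $\varphi$, which must be $0$. The other claims follow from $\varphi(t)=o(t)$
and from {\bf h4}.
\end{proof}

\subsubsection{Relationship of the majorant function with the nonlinear function}
\label{s:rel}
For $z\in Z$, let $\Pi_z=F'(z)^\dagger F'(z)$ be the orthogonal projection onto
$N_z=(\ker F'(z))^\perp$. Let
$$G(x)=x-F'(x)^\dagger F(x).$$
When working at a fixed $z\in Z$ we replace $F$ by $\|F'(z)^\dagger\|F$. This
changes neither $G$ nor the zeros, and makes $\|F'(z)^\dagger\|=1$. By
\eqref{maj}, \eqref{rank} and Lemma~\ref{l:pert}, $F'(x)^\dagger$ exists and is
locally bounded on $B(z,\bar r)$. So, by \eqref{wedin}, $G$ is defined and
continuous on $B(Z,\bar r)$.

In the situation of Remark~\ref{r:aff} we replace $F$ instead by
$F'(z)^\dagger F:\Omega\to N_z$. This map is normalized, has surjective
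derivative at $z$ and satisfies \eqref{maj} at $z$. It has the same zeros, the
same kernels and, on $B(z,\bar r)$, the same map $G$, because for surjective
$F'(x)$ the step is the least norm solution $v$ of $F'(x)v=-F(x)$. All the
proofs below then apply unchanged.

We begin with the geometry of $Z$. The first lemma is the usual constant rank
argument.

\begin{lemma}\label{l:tan}
For $z\in Z$ and $b\in\ker F'(z)$ there is a curve $z(s)=z+sb+o(s)$ in $Z$,
defined for small $|s|$. Consequently, if $z$ is a nearest point of $Z$ to $x$,
then $x-z\in N_z$.
\end{lemma}
\begin{proof}
Let $A=F'(z)$. At the origin, the map $(s,v)\mapsto A^\dagger F(z+sb+v)$ from
$\R\times N_z$ to $N_z$ vanishes and has partial derivatives $0$ and $I$. The
implicit function theorem gives a $C^1$ curve $z(s)=z+sb+o(s)$ with
$A^\dagger F(z(s))=0$. By \eqref{rank}, $\frac{d}{ds}F(z(s))=F'(z(s))v$ for
some $v\in N_z$. Then $A^\dagger F'(z(s))v=0$, so $v=0$ by
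Lemma~\ref{l:pert}\,i). Hence $F(z(s))=0$, and the curve stays in the connected
component of $z$. For the last claim, differentiate $\|x-z(s)\|^2$ at $s=0$.
\end{proof}

The next lemma expresses that $Z$ has curvature at most $L$. Inequalities of
this kind are familiar for sets of positive reach \cite{Fe}.

\begin{lemma}\label{l:curv}
If $\omega(s)\le Ls$ for all small $s\geq0$, then for all $x\in\X$ and $z\in Z$,
$$d(x)+\tfrac L2\,d(x)^2\le\|\Pi_z(x-z)\|+\tfrac L2\,\|x-z\|^2 .$$
\end{lemma}
\begin{proof}
For $z',z''\in Z$ with $\|z'-z''\|<\kappa$, condition \eqref{maj} gives
\begin{equation}\label{proj}
\|\Pi_{z'}(I-\Pi_{z''})\|=\|F'(z')^\dagger[F'(z')-F'(z'')](I-\Pi_{z''})\|
\le\omega(\|z'-z''\|).
\end{equation}
Since $\Pi_{z'}-\Pi_{z''}=\Pi_{z'}(I-\Pi_{z''})-[\Pi_{z''}(I-\Pi_{z'})]^*$, the
projection $\Pi_{z'}$ depends continuously on $z'$. Fix $L'>L$ and
$\epsilon>0$, and let $\bar z$ be given by Ekeland's principle for
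$$\Phi(z')=\|\Pi_{z'}(x-z')\|+\tfrac{L'}2\|x-z'\|^2 .$$
Write $x-\bar z=a+b$ with $a\in N_{\bar z}$ and $b\in\ker F'(\bar z)$, and take
a curve $z(s)=\bar z+sb+o(s)$ in $Z$. Then $x-z(s)=a+(1-s)b+o(s)$. By
\eqref{proj}, as $s\downarrow0$,
$$
\|\Pi_{z(s)}(x-z(s))\|\le\|a\|+Ls\|b\|^2+o(s),\qquad
\|x-z(s)\|^2=\|x-\bar z\|^2-2s\|b\|^2+o(s).
$$
Thus $\Phi(z(s))\le\Phi(\bar z)-(L'-L)s\|b\|^2+o(s)$, and the choice of $\bar z$
forces $\|b\|\le\epsilon/(L'-L)$. As $\|a\|\ge d(x)-\|b\|$, we obtain
$$\Phi(z)\ge\Phi(\bar z)\ge d(x)-\epsilon/(L'-L)+\tfrac{L'}2d(x)^2 .$$
Let $\epsilon\to0$ and then $L'\to L$.
\end{proof}

We now study one step. In Lemmas~\ref{l:step}--\ref{l:key}, we fix a point
$x\in B(Z,\bar r)\setminus Z$ having a nearest point $z\in Z$, normalize $F$ at
$z$, and write
$$
t=\|x-z\|,\quad u=\frac{x-z}t,\quad y=\frac{G(x)-z}t,\quad
A=F'(z),\quad J=F'(x),\quad P=I-J^\dagger J,
$$
$$
\omega=\omega(t),\qquad\alpha=1-\omega,\qquad
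q=\frac{\psi(t)}t=\frac{e(t)}{\alpha t}\in(0,1),\qquad
E=\frac1t\int_0^t[J-F'(z+su)]u\,ds .
$$
So $P$ is the orthogonal projection onto $\ker J$, and $u\in N_z$ by
Lemma~\ref{l:tan}. For $v\in\X$ we put $v_1=\Pi_zv$ and $v_2=v-v_1$.

\begin{lemma}\label{l:step}
We have $y=Pu+J^\dagger E$, $\|G(x)-x\|\le t+\psi(t)$ and
$\|y\|^2\le q^2+\omega^2$. If $A$ is injective, then $\|y\|\le q$. If $A$ has
rank one, then $\|y\|^2\le q^2+(1-q^2)\omega^2$.
\end{lemma}
\begin{proof}
Since $F(z)=0$, we have $F(x)=t(Ju-E)$, which gives the formula for $y$. Its
two terms are orthogonal. By \eqref{maj} and \eqref{edef}, $\|E\|\le\alpha q$,
so $\|J^\dagger E\|\le q$ by Lemma~\ref{l:pert}. The same lemma gives
$\|Pu\|^2=\ip{\Pi_zPu}u\le\omega\|Pu\|$, so $\|Pu\|\le\omega$, and it gives
$P=0$ if $A$ is injective. Moreover $G(x)-x=t(J^\dagger E-(I-P)u)$.

Only the last claim remains. If $A$ has rank one, so does $J$, and
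$\|J^\dagger\|=1/\|J\|$. From $\alpha\le\|Ju\|\le\|J\|\,\|(I-P)u\|$ we get
$\|J^\dagger E\|\le q\|(I-P)u\|$. Hence
$\|y\|^2\le q^2+(1-q^2)\|Pu\|^2\le q^2+(1-q^2)\omega^2$.
\end{proof}

To keep the radius $\rho$ in higher rank, $E$, $J^\dagger$ and $P$ must be
estimated together. The next lemma ties $E$ to $J-A$ by treating the variation
of $F'$ along the segment as a bounded control. Hildebrand \cite{Hi} used a
control formulation for Newton's method on self-concordant functions.

\begin{lemma}\label{l:avg}
Assume {\bf h3}. Let $w\in\Y$ and $b=(J-A)^*w/\omega$. There is $c\in\X$ with
$$
\ip wE=\alpha q\ip cu,\qquad\|c\|\le\|w\|,\qquad
3\|c-b\|^2\le\|w\|^2-\|b\|^2 .
$$
\end{lemma}
\begin{proof}
For $a\in[0,1]$, define $s(a)\in[0,t]$ by $\omega(s(a))=a\,\omega(t)$. By
\eqref{maj}, the map $a\mapsto F'(z+s(a)u)^*w/\omega(t)$ is Lipschitz with
constant $\|w\|$. As it takes values in a Hilbert space, it is an indefinite
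integral of its derivative $V$. So $\|V\|\le\|w\|$ almost everywhere and
$b=\int_0^1V$. Fubini's theorem gives
$$
\int_0^t[J-F'(z+su)]^*w\,ds=\omega(t)\int_0^1s(a)V(a)\,da,\qquad
e(t)=\omega(t)\int_0^1s(a)\,da .
$$
Thus $\pi(a)=\omega(t)s(a)/e(t)$ is a probability density on $[0,1]$, and
$c=\int_0^1\pi V$ has the first two properties.

The density $\pi$ is increasing, and $\pi(a)/a$ is nonincreasing by {\bf h3}.
We use the single crossing argument known from Favard's inequality. Since
$\int_0^1(\pi(a)-2a)\,da=0$, there is $a_0$ such that $\pi(a)-2a$ is
nonnegative before $a_0$ and nonpositive after it. Therefore
$$
\int_0^1\pi^2-\frac43
=\int_0^1[\pi(a)-2a]\,[\pi(a)+2a-\pi(a_0)-2a_0]\,da\le0,
$$
that is, $\int_0^1(\pi-1)^2\le1/3$. Finally, $c-b=\int_0^1(\pi-1)(V-b)$ and
$\int_0^1\|V-b\|^2\le\|w\|^2-\|b\|^2$, so the Cauchy-Schwarz inequality gives
the third property.
\end{proof}

Next we add remainder terms to the bound $\|J^\dagger\|\le1/\alpha$.

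\begin{lemma}\label{l:sing}
Let $w\in J(\X)$, $g=J^*w$, $b=(J-A)^*w/\omega$, $\zeta=A^*w+b$ and
$S=\|w\|^2-\|b\|^2$. Then
\begin{equation}\label{lin}
g=\zeta-\alpha b,\qquad b_2=\zeta_2,\qquad g_2=\omega\zeta_2,
\end{equation}
and
\begin{equation}\label{sing}
\|g\|^2\ge\alpha^2\|w\|^2+\lambda\alpha^2S+\theta\|\zeta_1\|^2+\omega\|\zeta_2\|^2
\end{equation}
with $(\lambda,\theta)=(\omega,\omega/(1+\omega))$. If $A$ is surjective,
\eqref{sing} also holds with $(\lambda,\theta)=(\omega/\alpha,\omega)$.
\end{lemma}
\begin{proof}
Put $g_0=A^*w\in N_z$. Then $g=g_0+\omega b$ and $\zeta=g_0+b$, which gives
\eqref{lin}. Since $g=\alpha g_0+\omega\zeta$ and $\alpha+\omega=1$,
\begin{equation}\label{ident}
\begin{aligned}
\|g\|^2&=\alpha\|g_0\|^2+\omega\|\zeta\|^2-\alpha\omega\|b\|^2\\
&=\alpha^2\|w\|^2+\alpha\omega S+\omega\|\zeta\|^2+\alpha(\|g_0\|^2-\|w\|^2).
\end{aligned}
\end{equation}
As $\|A^\dagger\|=1$, we have $\|A^*w'\|\ge\|w'\|$ for $w'\in A(\X)$. So the
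last term is nonnegative if $A$ is surjective, which settles that case.

In general, Lemma~\ref{l:pert}\,iii) provides $m\in\ker J^*$ with
$w-m\in A(\X)$. Note that $m\perp w$, and that
$\mu:=(J-A)^*m/\omega=-A^*m/\omega$ lies in $N_z$. Applying $A^*$ to $w-m$, and
the contraction $(J-A)^*/\omega$ to $m-\omega w$, we find
$$
\|g_0+\omega\mu\|^2\ge\|w\|^2+\|m\|^2,\qquad
\|\mu-\omega b\|^2\le\|m\|^2+\omega^2\|w\|^2 .
$$
Eliminating $\|m\|^2$ and completing the square in $\mu$ gives
$$
\|g_0\|^2-\|w\|^2\ge-\omega^2S+(1-\omega^2)\|\mu\|^2-2\omega\ip\mu{\zeta_1}
\ge-\omega^2S-\frac{\omega^2}{1-\omega^2}\|\zeta_1\|^2 .
$$
Substitution in \eqref{ident} proves \eqref{sing}.
\end{proof}

The following inequality is the core of the proof.

\begin{lemma}\label{l:key}
Assume {\bf h3}. Let $Q=q$ if $A$ is surjective, and
$Q=\max\{q^2,\omega(15\omega-1)/6\}^{1/2}$ otherwise. Then every unit vector
$v\in\X$ satisfies
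$$\ip vy\le Q+\frac{\|v_2\|^2}{2\omega}.$$
\end{lemma}
\begin{proof}
Let $n=Pv$ and $w=J^{\dagger*}v\in J(\X)$. Take $b,c,g,\zeta,\lambda,\theta$
from Lemmas~\ref{l:avg} and~\ref{l:sing}. Then $v=g+n$ with
$\|g\|^2+\|n\|^2=1$, and $v_2=n_2+\omega\zeta_2$. Since $u\in N_z$,
\begin{equation}\label{dual}
\ip vy=\ip nu+\ip wE=\ip{n+\alpha qc}u\le\|n_1+\alpha qc_1\| .
\end{equation}
Put $\eta=\alpha(c-b)$. By \eqref{lin}, $\alpha c_1=\eta_1+\zeta_1-g_1$ and
$\alpha c_2=\eta_2+\alpha\zeta_2$. Since $\ip ng=0$,
$$\ip{n_1}{\alpha c_1}=\ip{n_1}{\eta_1+\zeta_1}+\omega\ip{n_2}{\zeta_2}.$$
Lemma~\ref{l:avg} gives $\|c\|\le\|w\|$ and $\alpha^2S\ge3\|\eta\|^2$. Hence,
by \eqref{sing},
$$
\|\alpha c_1\|^2\le\|g\|^2-3\lambda\|\eta\|^2-\theta\|\zeta_1\|^2
-\omega\|\zeta_2\|^2-\|\eta_2+\alpha\zeta_2\|^2 .
$$
The last two displays yield
\begin{equation}\label{split}
\|n_1+\alpha qc_1\|^2\le q^2\|g\|^2+\frac q\omega\|v_2\|^2+I_1+I_2,
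\end{equation}
where
\begin{align*}
I_1&=\|n_1\|^2+2q\ip{n_1}{\eta_1+\zeta_1}-3\lambda q^2\|\eta_1\|^2
-\theta q^2\|\zeta_1\|^2,\\
I_2&=-\frac q\omega\|n_2\|^2-2\alpha q\ip{n_2}{\zeta_2}
-q\omega(1+q)\|\zeta_2\|^2
-q^2\big(3\lambda\|\eta_2\|^2+\|\eta_2+\alpha\zeta_2\|^2\big).
\end{align*}
The last bracket is at least $3\lambda\alpha^2\|\zeta_2\|^2/(1+3\lambda)$.
Completing the squares in $\eta_1$, $\zeta_1$ and $\zeta_2$, we obtain
$$
I_1\le\Big(1+\frac1{3\lambda}+\frac1\theta\Big)\|n_1\|^2,\qquad
I_2\le-\frac q\omega\Big(1-\frac{\alpha^2}M\Big)\|n_2\|^2,\qquad
M:=1+q+\frac{3\lambda\alpha^2q}{\omega(1+3\lambda)} .
$$
By Lemma~\ref{l:pert}\,i), $\|n_1\|^2\le\omega^2\|n\|^2$ and
$\|n_2\|^2\ge\alpha(1+\omega)\|n\|^2$. By \eqref{twothirds},
$q\ge\omega/(2\alpha)$. Therefore $I_1+I_2\le\Lambda\|n\|^2$, where
$$
\Lambda:=\omega^2\Big(1+\frac1{3\lambda}+\frac1\theta\Big)
-\frac{1+\omega}2\Big(1-\frac{\alpha^2}M\Big),\qquad\text{and}\qquad
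M\ge1+\frac\omega{2\alpha}+\frac{3\lambda\alpha}{2(1+3\lambda)} .
$$

We claim that $\Lambda\le Q^2$. If $A$ is not surjective, take
$(\lambda,\theta)=(\omega,\omega/(1+\omega))$. Since $1+3\omega<3$ by
\eqref{twothirds}, we have $M\ge1+\frac\omega2(\frac1\alpha+\alpha)\ge1+\omega$,
and so
$$
\Lambda\le2\omega^2+\frac{4\omega}3-\frac{3\omega-\omega^2}2
=\frac{\omega(15\omega-1)}6\le Q^2 .
$$
If $A$ is surjective, take $(\lambda,\theta)=(\omega/\alpha,\omega)$. By the
arithmetic-geometric mean inequality,
$$
M\ge1+\omega\Big(\frac13+\frac{3-2\alpha}{6\alpha}
+\frac{3\alpha}{2(3-2\alpha)}\Big)\ge1+\frac{4\omega}3 .
$$
It follows that
$$
\Lambda\le\frac{\omega(4+2\omega)}3
-\frac{\omega(1+\omega)(10-3\omega)}{2(3+4\omega)}
=\frac{\omega(25\omega^2+23\omega-6)}{6(3+4\omega)}
\le\frac{27\omega^3}{16}\le\frac{\omega^2}{4\alpha^2}\le q^2 .
$$
The third inequality here is $\omega(1-\omega)^2\le4/27$. The second holds
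because
$$
81\omega^2(3+4\omega)-8(25\omega^2+23\omega-6)
=36\omega(3\omega-1)^2+(259\omega^2-220\omega+48)
$$
and $220^2<4\cdot259\cdot48$. This proves the claim.

As $q\le Q$, the right side of \eqref{split} is at most
$Q^2+Q\|v_2\|^2/\omega\le(Q+\|v_2\|^2/(2\omega))^2$. Now use \eqref{dual}.
\end{proof}

The curvature bound absorbs the term $\|v_2\|^2/(2\omega)$, as we now show.

\begin{lemma}\label{l:dist}
Every $x\in B(Z,\bar r)$ satisfies
$$d(G(x))\le\varphi(d(x)),\qquad\|G(x)-x\|\le d(x)+\psi(d(x)).$$
In particular, $G(B(Z,r))\subset B(Z,r)$.
\end{lemma}
\begin{proof}
Both inequalities are trivial on $Z$, and all their terms are continuous in
$x$. By density we may assume that $x\notin Z$ has a nearest point $z\in Z$.
Since $d(G(x))\le t\|y\|$, Lemma~\ref{l:step} gives the second inequality, and
it gives the first in the injective case and in cases (c) and (d).

In the remaining cases {\bf h3} holds and $tQ\le\varphi(t)$. Put
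$\delta=d(G(x))/t$. By {\bf h3}, Lemma~\ref{l:curv} applies with $L=\omega/t$.
At the point $G(x)=z+ty$ it reads
$$\delta+\tfrac\omega2\delta^2\le\|y_1\|+\tfrac\omega2\|y\|^2 .$$
Choose a unit vector $a\in N_z$ with $y_1=\|y_1\|a$. The last inequality is
equivalent to $1+\omega\delta\le\|a+\omega y\|$. Let
$v=(a+\omega y)/\|a+\omega y\|$. Then
$\ip va\le\|v_1\|\le1-\|v_2\|^2/2$, and Lemma~\ref{l:key} gives
$$1+\omega\delta\le\ip va+\omega\ip vy\le1+\omega Q .$$
Hence $d(G(x))\le tQ\le\varphi(t)$.
\end{proof}

\subsubsection{Optimal tube of convergence and uniqueness}
The extremal function below is the one used in \cite{F11,G13}.

\begin{lemma}\label{l:opt}
If $\rho<\kappa$, the radius $\rho$ cannot be increased in cases (a), (b) and
(c). In case (a), the equalities $d(x_k)=t_k$ can hold for all $k$. If $f'$ is
convex, both statements remain true when the rank and the dimensions of the
kernel and cokernel are prescribed finite numbers.
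\end{lemma}
\begin{proof}
Let $h(s)=\operatorname{sign}(s)f(|s|)$ on $(-\kappa,\kappa)$. Then
$h'(s)=f'(|s|)$, so $F=h$ and $Z=\{0\}$ satisfy \eqref{maj} and \eqref{rank}.
The derivative at $0$ is injective, surjective and of rank one. For $|s|<\nu$,
the iteration sends $s$ to $-\operatorname{sign}(s)\psi(|s|)$, so $|x_k|=t_k$
in case (a). Suppose that $\rho<\kappa$. Then $\rho<\nu$, since otherwise
$\omega(\rho)=1$ and $\psi$ would be unbounded on $(0,\rho)$. By the definition
of $\rho$ and continuity, $\psi(\rho)=\rho$. So the iterates starting at $\rho$
alternate between $\rho$ and $-\rho$.

For the last claim, take $F(s,x',x'')=(h(s),x',0)$ and $Z=\{(0,0,x'')\}$, with
blocks of the required sizes. If $f'$ is convex, then $f'(t)-f'(\tau t)$ is
nondecreasing in $t$, so \eqref{maj} holds at every $z\in Z$. Condition
\eqref{rank} is clear, and on the first axis the iteration is that of $h$.
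\end{proof}

\begin{lemma}\label{l:uniq}
Every zero of $F$ in $B(Z,\sigma)$ belongs to $Z$.
\end{lemma}
\begin{proof}
Suppose that $F(x)=0$ and $t=d(x)\in(0,\sigma)$. Since $f$ is convex and
$f(0)=0$, we have $f(t)<0$. Take points $\xi_j\to x$ having nearest points
$z_j\in Z$, so that $s_j=\|x-z_j\|\to t$. By Lemma~\ref{l:tan},
$\|\Pi_{z_j}(x-z_j)\|\ge d(\xi_j)-\|x-\xi_j\|$. On the other hand, for large
$j$, \eqref{maj} gives
$$
\|\Pi_{z_j}(x-z_j)\|=\|F'(z_j)^\dagger[F(x)-F(z_j)-F'(z_j)(x-z_j)]\|
\le\int_0^{s_j}\omega(s)\,ds=f(s_j)+s_j .
$$
In the limit we get $t\le f(t)+t$, a contradiction.
\end{proof}

\subsection{Gauss-Newton sequence}\label{s:seq}
\begin{corollary}\label{c:seq}
The sequence $\{x_k\}$ is well defined, stays in $B(Z,r)$ and converges to a
point $x_*\in Z$, with the estimates and rates stated in Theorem~\ref{t:main}.
\end{corollary}
\begin{proof}
Write $d_k=d(x_k)$. By Lemma~\ref{l:dist} and the monotonicity of $\varphi$,
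induction gives $x_k\in B(Z,r)$, $d_{k+1}\le\varphi(d_k)$ and $d_k\le t_k$.
Also
$$\|x_{k+1}-x_k\|\le d_k+\psi(d_k)\le t_k+t_{k+1}.$$
By Corollary~\ref{c:scal}, $\sum t_k<\infty$. So $\{x_k\}$ converges, its limit
$x_*$ lies in the closed set $Z$, and \eqref{est} holds.

If some $d_k$ vanishes, then $x_k=x_*$. Otherwise $d_{k+1}/d_k\to0$ and
$\psi(d_k)/d_k\to0$, whence
$$d_k\le\|x_k-x_*\|\le\sum_{j\ge k}[d_j+\psi(d_j)]=(1+o(1))\,d_k .$$
This proves \eqref{super}. Under {\bf h3} we have
$\varphi(t)=O(t\omega(t))=O(t^2)$, so the convergence is Q-quadratic.

Under {\bf h4}, $d_k\le t_k$ implies
$\varphi(d_k)\le(t_{k+1}/t_k^{p+1})d_k^{p+1}$, and Corollary~\ref{c:scal} gives
$t_{k+1}/t_0\le(t_1/t_0)(t_k/t_0)^{p+1}$. These two inequalities and induction
yield \eqref{order}.
\end{proof}

Proposition~\ref{p:scal}, Corollaries~\ref{c:scal} and~\ref{c:seq}, and
Lemmas~\ref{l:opt} and~\ref{l:uniq} together prove Theorem~\ref{t:main}.

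\section{Special cases}\label{s:spec}
In Sections~\ref{s:hs} and~\ref{s:wang}, $F$, $Z$ and $\kappa$ are as in
Theorem~\ref{t:main}, and \eqref{rank} is assumed with the value of $\rho$
belonging to the majorant function in use.

\subsection{Convergence under Lipschitz, H\"older-like and Smale conditions}
\label{s:hs}
\begin{theorem}\label{t:lip}
Suppose that, for some $K>0$ and $0<p\le1$,
$$
\|F'(z)^\dagger\|\,\|F'(x)-F'(z+\tau(x-z))\|\le K(1-\tau^p)\|x-z\|^p
$$
for all $z\in Z$, $x\in B(z,\kappa)$ and $\tau\in[0,1]$. Write $d_k=d(x_k)$,
and let $d_0<\kappa$.
\begin{itemize}
\item[i)] If $p=1$ and $d_0<2/(3K)$, then $\{x_k\}$ converges Q-quadratically
to a point of $Z$, and $d_{k+1}\le\frac32Kd_k^2$. If every $F'(z)$ is
surjective, or if $Kd_k\le2/27$, then
$$d_{k+1}\le\frac{Kd_k^2}{2(1-Kd_k)} .$$
If $2/(3K)<\kappa$, the radius $2/(3K)$ is optimal for every rank.
\item[ii)] If $p<1$, then $\{x_k\}$ converges to a point of $Z$ with order
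$1+p$ whenever $Kd_0^p<\omega_p$, where $\omega_p\in(0,1)$ solves
$$\omega^2+\Big[\frac{p\,\omega}{(p+1)(1-\omega)}\Big]^2=1 .$$
In rank one, $\omega_p$ can be replaced by the optimal value $(p+1)/(2p+1)$.
\end{itemize}
\end{theorem}
\begin{proof}
Apply Theorem~\ref{t:main} and Lemma~\ref{l:opt} with
$f(t)=Kt^{p+1}/(p+1)-t$. Here $\omega(t)=Kt^p$ and
$\psi(t)/t=p\,\omega(t)/((p+1)(1-\omega(t)))$. For i), use cases (a) and (b).
Both $\omega^2/(4(1-\omega)^2)$ and $\omega(15\omega-1)/6$ are at most
$9\omega^2/4$ when $\omega\le2/3$, and the latter is at most $\omega^2/4$ when
$\omega\le2/27$. For ii), use cases (d) and (c), the bound
$\varphi(t)=O(t^{1+p})$ and \eqref{super}.
\end{proof}

\begin{example}
Let $W$ be a positive semidefinite $m\times m$ matrix of rank $j$, where
$2\le j<m$, with smallest positive eigenvalue $\ell$. Consider $F(X)=XX^T-W$ on
$\R^{m\times j}$, with Frobenius norms, and $Z=F^{-1}(0)$. The derivative
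$F'(X)H=HX^T+XH^T$ is Lipschitz in $X$ with constant $2$. On $Z$ it is neither
injective nor onto the symmetric matrices. If $X$ has rank $j$, then
$\ker F'(X)=\{XS:S^T=-S\}$, so the rank of $F'$ is constant on
$B(Z,\sqrt\ell)$. For $X\in Z$ and $H\perp\ker F'(X)$, the matrix $X^TH$ is
symmetric, and
$$\|F'(X)H\|^2=2\|HX^T\|^2+2\|X^TH\|^2\ge2\ell\|H\|^2 .$$
So Theorem~\ref{t:lip}\,i) applies with $K=\sqrt{2/\ell}$. The method converges
quadratically to a factor of $W$ from every $X_0$ with
$d(X_0)<\sqrt{2\ell}/3$.
\end{example}

The next result gives the tube theorem of \cite{SS} with the constants known
for square systems.

\begin{theorem}
Let $F$ be analytic and let $F'(z)$ be surjective for all $z\in Z$. Suppose
that $\gamma>0$ satisfies $B(Z,1/\gamma)\subset\Omega$ and
$$\|F'(z)^\dagger F^{(n)}(z)/n!\|\le\gamma^{n-1},\qquad z\in Z,\quad n\ge2 .$$
If $d_0=d(x_0)<(5-\sqrt{17})/(4\gamma)$, then $\{x_k\}$ converges
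Q-quadratically to a point of $Z$, and
$$d(x_k)\le\Big[\frac{\gamma d_0}{2(1-\gamma d_0)^2-1}\Big]^{2^k-1}d_0 .$$
In particular, $d(x_k)\le(1/2)^{2^k-1}d_0$ if $\gamma d_0\le(3-\sqrt7)/2$.
\end{theorem}
\begin{proof}
Let $R=1/\gamma$ and $f(t)=t/(1-\gamma t)-2t$. For $t=\|x-z\|<R$, the Taylor
series at $z\in Z$ gives
$$
\|F'(z)^\dagger[F'(x)-F'(z+\tau(x-z))]\|
\le\sum_{n\ge2}n(1-\tau^{n-1})(\gamma t)^{n-1}=f'(t)-f'(\tau t).
$$
Here $f'$ is convex, $\psi(t)=\gamma t^2/(2(1-\gamma t)^2-1)$ and
$\rho=(5-\sqrt{17})/(4\gamma)$, and {\bf h4} holds with $p=1$. Apply case (a)
of Theorem~\ref{t:main} together with Remark~\ref{r:aff}.
\end{proof}

\subsection{Convergence under a generalized Lipschitz condition}\label{s:wang}
\begin{theorem}
Suppose that \eqref{maj} holds with right side
$\int_{\tau\|x-z\|}^{\|x-z\|}L(s)\,ds$, where $L$ is positive and integrable on
$[0,R)$ and its mean $t^{-1}\int_0^tL$ is nondecreasing. If $d_0=d(x_0)$ lies
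in $(0,\kappa)$ and
$$\frac1{d_0}\int_0^{d_0}(d_0+s)L(s)\,ds<1,$$
then $\{x_k\}$ converges Q-quadratically to a point of $Z$.
\end{theorem}
\begin{proof}
The function $f(t)=\int_0^t(t-s)L(s)\,ds-t$ satisfies {\bf h1}--{\bf h3}. The
displayed condition reads $\chi(d_0)<1$, where
$\chi(t)=\omega(t)+e(t)/t=2\omega(t)-t^{-1}\int_0^t\omega$. By {\bf h3},
$\omega'(t)\ge\omega(t)/t$ almost everywhere, so
$\chi'(t)\ge2\omega'(t)-\omega(t)/t\ge0$. Hence $\chi<1$ on an interval
$(0,\delta)$ with $\delta>d_0$. This means that $\omega(t)<1$ and $\psi(t)<t$
there, so $d_0<\rho$. Apply case (b) of Theorem~\ref{t:main}.
\end{proof}

\subsection{Convergence under an additional center condition}
For injective systems, Argyros and his coauthors use a separate center constant
$K_0\le K$ to bound $F'(x)^\dagger$, see \cite{AAM}. In the Lipschitz case this
gives the radius $2/(2K_0+K)$. Using both constants to bound $E$ as well gives
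the exact radius, which is strictly larger when $K_0<K$.

\begin{theorem}
Let $F(x_*)=0$, let $F'(x_*)$ be injective with closed image, and put
$\beta=\|F'(x_*)^\dagger\|$. Suppose that $0<K_0\le K$ and that, for
$x\in B(x_*,\kappa)\subset\Omega$ and $\tau\in[0,1]$,
\begin{gather*}
\beta\|F'(x)-F'(x_*+\tau(x-x_*))\|\le K(1-\tau)\|x-x_*\|,\\
\beta\|F'(x)-F'(x_*)\|\le K_0\|x-x_*\| .
\end{gather*}
Let $\rho_0=2(K+K_0)/(K_0(5K+K_0))$. Then $\{x_k\}$ converges Q-quadratically
to $x_*$ whenever $\|x_0-x_*\|<\min\{\kappa,\rho_0\}$. If $\rho_0<\kappa$, this
radius is optimal.
\end{theorem}
\begin{proof}
Put $C=K_0(3K-K_0)/(2(K+K_0))$. Then $\rho_0=1/(K_0+C)$ and
$$\int_0^t\min\{K(t-s),K_0(t+s)\}\,ds=Ct^2 .$$
Normalize $\beta=1$, let $0<t=\|x-x_*\|<\min\{\kappa,\rho_0\}$, and define $J$
and $E$ as before, with $z=x_*$. The two hypotheses give $\|E\|\le Ct$, and
Lemma~\ref{l:pert} shows that $J$ is injective with
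$\|J^\dagger\|\le1/(1-K_0t)$. Hence
$$\|G(x)-x_*\|=t\|J^\dagger E\|\le Ct^2/(1-K_0t)<t,$$
and convergence follows.

For optimality, let $h$ be the odd function with
$h'(s)=1-K_0\rho_0+\min\{K(\rho_0-s),K_0(\rho_0+s)\}$ on $[0,\rho_0]$ and $h'$
constant beyond $\rho_0$. Then $h'(0)=1$, $h'$ is $K$-Lipschitz and
$|h'(s)-1|\le K_0|s|$. Moreover $h(\rho_0)=2\rho_0h'(\rho_0)$, so
$\{\rho_0,-\rho_0\}$ is a cycle of the iteration.
\end{proof}

\section{Final remarks}\label{s:fin}
Theorem~\ref{t:main} does not determine the optimal radius when the zeros are
nonisolated, the rank exceeds one and {\bf h3} fails, as happens under a
H\"older-like condition with $p<1$. We have shown only that the radius of case
(d) suffices. Lemmas~\ref{l:curv} and~\ref{l:avg} are not available there, and
we do not know whether $\rho$ remains valid. In case (b) the radius is optimal
and $\varphi=\psi$ near $0$, but we do not claim that $\varphi$ is sharp at
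intermediate distances. Finally, as in \cite{SS}, our hypotheses are imposed
along all of $Z$. The optimal ball around a single nonisolated zero, when
$\|F'(z)^\dagger\|$ is known only at that zero, is a different problem which is
not settled here.

\end{document}
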